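# The Critical Interaction Interval for Lyapunov based Stability of a Quantum Decision System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snow, Jain and Krishnamurthy study a Lindbladian decision maker that interacts with a machine every $T$ steps, where $T$ is drawn once. Their Lyapunov argument does not cover general time-varying intervals. How much more often could the machine interact if it did? We assume that the target attracts the state between interactions. We require convergence under every interaction that does not increase the Lyapunov function in expectation.

We determine the exact critical mean interval. Independent intervals that ignore the state approach it, and no interval process goes below it. With $d\ge3$ state-action pairs, dissipation weight $\phi$ and relaxation time $\tau\ge1/\phi$, the critical interval is $O(\tau\phi^{2/d})$, with no nonresonance condition on the Hamiltonian. When the Lyapunov weights are not all equal, an explicit example shows that this order is optimal. If each interval is known in advance, the optimal order is $\tau\phi^{1/(d-1)}$. If the interval is drawn once and $\tau\phi$ is large, it is $\tau$. The method also gives the optimal order of the mean dwell time for weakly dissipative switched linear systems.

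## I. Introduction

Lindbladian models of human preference combine an oscillating Hamiltonian part with a dissipative Markovian part [3]. Snow, Jain and Krishnamurthy [1] study machine control of such a model, using the Lyapunov function of Amini et al. [2]. To allow a random interval $T$ between interactions, they randomize the finite-step criterion of Qin, Cao and Anderson [4]. In their analysis $T$ is drawn once, and they observe that the argument breaks down if $T$ follows, for instance, a recurrent Markov chain.

We ask how far that restriction can be lifted and what is gained: *over all interval processes, how short can the average time between interactions be, if the Lyapunov inequality alone is to guarantee convergence?*

### A. Decision Making Context

The machine holds a message under which the human drifts toward a target decision. From time to time it interacts with the human, for example by asking for a decision or by giving feedback. The machine wants these interactions to be frequent. All that is known about their effect is that they do not raise the expected value of a prescribed Lyapunov function $V$.

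Each ingredient is harmless on its own. But preferences oscillate, so $V$ need not decrease between interactions. An interaction can keep a temporary increase of $V$ and restart the oscillation, and the increases can then accumulate. The usual remedy is to wait about one relaxation time between interactions.

### B. Main Results and Organization

1. Sec. II specifies the model and calls a schedule *safe* if it guarantees almost sure convergence.
2. Sec. III-A presents Theorem 1, an exact formula for the critical mean interval $T^*$ of each Lindbladian in the model. Safe i.i.d. schedules come arbitrarily close to $T^*$. A single feedback rule prevents convergence along every sequence of intervals with a smaller average.
3. Secs. III-B and III-C present Theorems 2 and 3, which give the matching worst-case upper and lower bounds in the table. The lower bounds need Lyapunov weights that are not all equal. The one in the first row also needs $\tau\phi$ to exceed a constant.
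4. Sec. IV proves the unbiased form of Dirichlet's theorem used in Sec. III, and applies it to switched linear systems.

| Schedule | Least safe mean interval, worst case |
|---|---|
| Constant, or drawn once as in [1] | $\Theta(\tau)$ |
| Time-varying, next interval known in advance | $\Theta(\tau\phi^{1/(d-1)})$ |
| Independent and identically distributed | $\Theta(\tau\phi^{2/d})$ |
| Arbitrary, including Markov and state-dependent | $\Theta(\tau\phi^{2/d})$ |

The constants depend on $d$, on $V$, and on the bound $K$ in Sec. II.

*Remark.* We assume an attracting target in place of the diagonal open-loop dynamics of [1], and we allow general Hamiltonians and jump rates. The lower bounds limit what the Lyapunov inequality can guarantee. They do not say that the particular greedy controller of [1] fails.

### C. Literature Review

For an exponentially stable system, any norm is a finite-step Lyapunov function with a horizon of order $\tau$ [5]. Ahmadi and Parrilo [6] and Fürnsinn et al. [7] require a weighted average of future values to decrease. For deterministic dynamics this is the inequality of [1] with a bounded random horizon. State-dependent and stopping-time horizons are treated in [8], [9].

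The closest quantitative results are dwell-time conditions. The average dwell time of Hespanha and Morse [10] is of order $\tau$. Chatterjee and Liberzon [11] allow i.i.d. holding times. For a common decay rate $1/\tau$ and a mismatch factor $\mu>1$ between Lyapunov functions, their condition is $\mu\,\mathbb E e^{-T/\tau}<1$, which forces $\mathbb ET>\tau\log\mu$. We improve this order by a power of $\phi$ by designing the law of $T$, and we prove that the power is optimal.

Our construction uses two known ideas. One is Kac's return-time argument [12]. The other is the observation of Campbell [13] and Hastings [14] that mixing approximations of a unitary can cancel their first-order errors. Recurrence times of closed quantum systems have recently been bounded by packing and Dirichlet arguments [15], [16]. Those results concern deterministic return times without dissipation or feedback. We know of no earlier result giving the threshold or the exponents above.

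### Notation

1. $|b_1\rangle,\dots,|b_d\rangle$ is the state-action basis, $|b_d\rangle$ is the target, $d\ge3$, and $r=d-2$.
2. $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. The Euclidean norm is $|\cdot|$.
3. $\operatorname{dist}(z)$ is the sup-norm distance from $z\in\mathbb R^r$ to $\mathbb Z^r$.
4. Intervals take values in $\mathbb N=\{1,2,\dots\}$.
5. Unless stated otherwise, $c,C>0$ depend only on $d$, $K$ and $V$, and may change from line to line.

## II. Quantum Decision Model with Repeated Interactions

This section defines the dynamics, the Lyapunov function and the interaction protocol.

### A. Lindbladian Evolution between Interactions

Between interactions, one time step maps the density operator $\rho$ to $e^{\mathcal L}\rho$. As in [1], [3],

$$
\mathcal L\rho=-i(1-\phi)[H,\rho]+\phi\sum_{j,k}\gamma_{jk}\Big(L_{jk}\rho L_{jk}^\dagger-\tfrac12\{L_{jk}^\dagger L_{jk},\rho\}\Big).
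$$

Here $H$ is Hermitian, $\gamma_{jk}\ge0$ and $L_{jk}=|b_j\rangle\langle b_k|$. The weight $\phi$ is called $\phi_1$ in [1]. Let $p(\rho)=1-\langle b_d|\rho|b_d\rangle$, so that $\rho$ tends to the target exactly when $p(\rho)\to0$.

Fix $K\ge2$. For $0<\phi\le1/2$ and $\tau\ge1/\phi$, let $\mathfrak L(\phi,\tau)$ be the class of these Lindbladians that satisfy:

1. $|b_d\rangle$ is an eigenvector of $H$, and $\gamma_{jd}=0$ for all $j$.
2. $\sum_j\gamma_{jk}\le K$ for all $k$.
3. $p(e^{t\mathcal L}\rho)\le Ke^{-t/\tau}p(\rho)$ for all $\rho$ and $t\ge0$.

Let $X$ and $H'$ be the blocks of $\rho$ and $H$ on the first $d-1$ basis vectors. Then $\operatorname{Tr}X=p(\rho)$. By the first condition, $X$ obeys the closed equation

$$
\dot X=-i(1-\phi)[H',X]+\phi\Big(\sum_{j,k<d}\gamma_{jk}X_{kk}|b_j\rangle\langle b_j|-\tfrac12\{G,X\}\Big),\tag{1}
$$

where $G=\operatorname{diag}(\sum_{j\le d}\gamma_{jk})_{k<d}$. Write $\Phi^t$ for its flow, and put $U=e^{-i(1-\phi)H'}$.

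For $X\succeq0$, the derivative of $\operatorname{Tr}X$ lies in $[-K\phi\operatorname{Tr}X,0]$. The last bracket in (1) has trace norm at most $2K\operatorname{Tr}X$. Integration and variation of constants give

$$
e^{-K\phi t}\operatorname{Tr}X\le\operatorname{Tr}\Phi^tX\le\operatorname{Tr}X,\qquad
\|\Phi^tX-U^tXU^{-t}\|_1\le2K\phi t\operatorname{Tr}X.\tag{2}
$$

Let $|h_0\rangle,\dots,|h_r\rangle$ be an orthonormal eigenbasis of $U$, and define

$$
U(z)=|h_0\rangle\langle h_0|+\sum_{j=1}^re^{2\pi iz_j}|h_j\rangle\langle h_j|,\qquad z\in\mathbb R^r.
$$

Up to a global phase, $U^t=U(t\omega)$ for a *frequency vector* $\omega\in[0,1)^r$.

### B. The Lyapunov Function

We use the function of [1], [2], shifted so that it vanishes at the target:

$$
V(\rho)=\sum_{j<d}\sigma_j\rho_{jj}+\frac\epsilon2\Big(1-\sum_{j\le d}\rho_{jj}^2\Big),\qquad\sigma_j>0,\quad\epsilon\ge0.
$$

Thus $c\,p(\rho)\le V(\rho)\le C\,p(\rho)$. With $W=\operatorname{diag}(\sigma_j+\epsilon)_{j<d}$, we have

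$$
V(\rho)=v(X):=\operatorname{Tr}(WX)-\frac\epsilon2\Big((\operatorname{Tr}X)^2+\sum_{j<d}X_{jj}^2\Big).\tag{3}
$$

Define

$$
\Sigma=\{X\succeq0:\operatorname{Tr}(WX)=1\},\qquad\ell_t(X)=\log\operatorname{Tr}(W\Phi^tX).
$$

The set $\Sigma$ is compact and convex. Each $\ell_t$ is finite, continuous and concave on $\Sigma$, and $\max_\Sigma\ell_t\to-\infty$ as $t\to\infty$.

Let $\rho$ be a non-target state, and put $\hat X=X/\operatorname{Tr}(WX)$. By (3), $0\le\log(\operatorname{Tr}(WX)/V(\rho))\le Cp(\rho)$. Since $p$ does not increase along the flow,

$$
\big|\log V(e^{t\mathcal L}\rho)-\log V(\rho)-\ell_t(\hat X)\big|\le Cp(\rho)\qquad\text{for all }t.\tag{4}
$$

### C. Interaction Protocol

1. Interactions occur at times $S_n=T_1+\dots+T_n$. The *mean interval* of a sequence is $\underline T=\liminf_nS_n/n$.
2. At time $S_n$ the state $\rho_n^-$ is replaced by a possibly random state $\rho_n^+$. The initial state is $\rho_0^+$, and $\rho_{n+1}^-=e^{T_{n+1}\mathcal L}\rho_n^+$.
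3. An interaction rule is *admissible* if $\mathbb E[V(\rho_n^+)\mid\text{past}]\le V(\rho_n^-)$. The rule may depend on the current state and on the whole past.
4. In an *i.i.d. schedule*, $T_{n+1}$ is drawn from a fixed law, independently of the past and of $\rho_n^+$. In a *predictable schedule*, $T_{n+1}$ is determined before the $n$th interaction.

The function $V$ is a concave function of the diagonal of $\rho$, and measuring the action preserves that diagonal on average. Hence the action measurement is admissible. So is a greedy choice from any family of operations that contains this measurement.

**Definition 1.** A schedule is *safe* if the state converges almost surely to the target, for every initial state and every admissible rule.

By (2), convergence at all time steps is equivalent to $V(\rho_n^+)\to0$. A schedule is therefore safe if we always have $\sum_n\mathbb EV(\rho_n^+)<\infty$.

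## III. Machine Timing of the Interactions

This section identifies the critical mean interval and then determines its size.

### A. Main Result 1. The Exact Threshold

Define

$$
T^*=\inf\Big\{\mathbb ET:\ T\text{ a bounded random interval with }\max_{X\in\Sigma}\mathbb E\,\ell_T(X)<0\Big\}.\tag{5}
$$

Every large constant interval is feasible, so $1\le T^*<\infty$.

**Theorem 1.** Let $\mathcal L\in\mathfrak L(\phi,\tau)$.

(a) For every $\eta>0$ there is a safe i.i.d. schedule with bounded intervals and $\mathbb ET<T^*+\eta$.

(b) There is a continuous map $R$ on density operators, with $V(R(\rho))\le V(\rho)$, that has the following property. Under the rule $\rho_n^+=R(\rho_n^-)$, convergence to the target fails for every non-target initial state and every sequence of intervals with $\underline T<T^*$.

*Remark.* Part (b) holds for each sequence separately. It therefore covers Markov, state-dependent and even anticipating schedules.

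*Proof.* (a) Choose $T'$ feasible in (5) with $\mathbb ET'<T^*+\eta$. The variables $\ell_{T'}(X)$ are bounded uniformly on $\Sigma$. Expanding the exponential gives $\theta\in(0,1]$ such that

$$
\max_{X\in\Sigma}\mathbb E\,e^{\theta\ell_{T'}(X)}<1.
$$

By (4), there is $v_0>0$ such that $\mathbb E[V(e^{T'\mathcal L}\rho)^\theta]\le V(\rho)^\theta$ whenever $V(\rho)\le v_0$. Put $\Psi=\min(V,v_0)^\theta$. Where $V>v_0$, the function $\Psi$ is at its maximum. Hence

$$
\mathbb E\,\Psi(e^{T'\mathcal L}\rho)\le\Psi(\rho)\qquad\text{for every }\rho.
$$

The function $V$ is bounded and decays exponentially along the flow. So some integer $t_0$ satisfies $\Psi(e^{t_0\mathcal L}\rho)\le\Psi(\rho)/2$ for every $\rho$. Let $T=t_0$ with probability $\beta$, and $T=T'$ otherwise. Take $\beta>0$ so small that $\mathbb ET<T^*+\eta$.

Since $\Psi$ is a concave nondecreasing function of $V$, Jensen's inequality shows that an admissible interaction does not increase $\mathbb E\Psi$. Therefore

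$$
\mathbb E\Psi(\rho_n^+)\le(1-\beta/2)^n\Psi(\rho_0^+).
$$

The right side is summable, so $V(\rho_n^+)\to0$ almost surely.

(b) There is nothing to prove if $T^*=1$. Otherwise consider the set of $(x,y)\in\mathbb R^2$ such that $x\ge\mathbb ET$ and $y\ge\max_X\mathbb E\ell_T(X)$ for some bounded $T$. Mixing laws shows that this set is convex. By (5), it misses the open quadrant $\{x<T^*,\ y<0\}$. A separating line gives $\mu_1,\mu_2\ge0$, not both zero, such that

$$
\mu_1(\mathbb ET-T^*)+\mu_2\max_{X\in\Sigma}\mathbb E\ell_T(X)\ge0\qquad\text{for all bounded }T.
$$

Taking $T$ to be a large constant shows that $\mu_1>0$. Taking $T=1$ then shows that $\mu_2>0$. Put $\kappa=\mu_1/\mu_2$.

Restrict $T$ to $\{1,\dots,M\}$. The continuous function $\mathbb E[\ell_T(X)+\kappa(T-T^*)]$ is affine in the law of $T$ and concave in $X$, and both variables range over compact convex sets. By the minimax theorem [17], the minimum over laws and the maximum over $X$ can be exchanged. Hence

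$$
\{X\in\Sigma:\ \ell_t(X)\ge\kappa(T^*-t)\text{ for }1\le t\le M\}
$$

is nonempty. These compact sets decrease with $M$, so some $X_*\in\Sigma$ satisfies

$$
\ell_t(X_*)\ge\kappa(T^*-t)\qquad\text{for every }t\in\mathbb N.
$$

If $\underline T<T^*$, then $\limsup_nn^{-1}\sum_{k=1}^n\ell_{T_{k+1}}(X_*)\ge\kappa(T^*-\underline T)>0$. Lemma 1 below completes the proof, with $R=R_{X_*}$. ∎

**Lemma 1.** There are continuous maps $R_X$, $X\in\Sigma$, with $V(R_X(\rho))\le V(\rho)$, for which the following holds. Suppose the initial state is not the target, $\rho_n^+=R_{X_n}(\rho_n^-)$ for $n\ge1$, and

$$
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\ell_{T_{k+1}}(X_k)>0.
$$

Then the state does not converge to the target.

*Proof.* Consider the states $sX\oplus(1-s\operatorname{Tr}X)$ for $0\le s\le1/(2\operatorname{Tr}X)$. On this range, (3) gives

$$
\frac{d}{ds}v(sX)\ge(\min_j\sigma_j+\epsilon)\operatorname{Tr}X-2\epsilon s(\operatorname{Tr}X)^2>0.
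$$

Let $R_X(\rho)$ be the state with the largest such $s$ for which $v(sX)\le V(\rho)$. This map is continuous and sends non-target states to non-target states. It preserves $V$ whenever its output has $p<1/2$.

By (2), the trajectory never equals the target. Suppose it converges to the target. Then $V(\rho_n^+)=V(\rho_n^-)$ for large $n$, and (4) gives

$$
\log V(\rho_{n+1}^+)-\log V(\rho_n^+)=\ell_{T_{n+1}}(X_n)+o(1).
$$

Summing shows that $V(\rho_n^+)$ is unbounded, a contradiction. ∎

### B. Main Result 2. Fast Safe Schedules

**Theorem 2.** For every $\mathcal L\in\mathfrak L(\phi,\tau)$ the following safe schedules exist:

(a) a constant interval $\Lambda\le C\tau$;

(b) a deterministic repeating pattern of intervals with mean at most $C\tau\phi^{1/(d-1)}$;

(c) an i.i.d. schedule with $T\le\Lambda$, $\mathbb ET\le C\tau\phi^{2/d}$, and

$$
\mathbb E\,V(e^{T\mathcal L}\rho)\le\big(1-\tfrac14\phi^{2/d}\big)V(\rho)\qquad\text{for all }\rho.\tag{6}
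$$

In particular, $T^*\le C\tau\phi^{2/d}$.

*Remark.* The constants do not depend on $H$, so resonant and nearly resonant Hamiltonians are covered. The schedules depend on $\mathcal L$ only through $\omega$, $\phi$ and $\tau$.

*Proof.* (a) We have $V(e^{t\mathcal L}\rho)\le Ce^{-t/\tau}V(\rho)$. So there is an integer $\Lambda\in[\tau,C\tau]$ with $V(e^{\Lambda\mathcal L}\rho)\le V(\rho)/2$ for all $\rho$. This interval is safe.

For the other parts, fix $\rho$ with block $X$ and put $F(z)=v(U(z)XU(z)^\dagger)$. This function is $\mathbb Z^r$-periodic, and $F(0)=V(\rho)$. By (3), its first and second derivatives are bounded by $C\operatorname{Tr}X$, and hence by $CV(\rho)$. Also, $v$ is Lipschitz on blocks of density operators. Thus (2) and Taylor's formula give, whenever $z\equiv t\omega\pmod{\mathbb Z^r}$,

$$
V(e^{t\mathcal L}\rho)\le V(\rho)+\nabla F(0)\cdot z+C\big(|z|^2+\phi t\big)V(\rho).\tag{7}
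$$

Theorem 4 in Sec. IV supplies, for each real $N\ge1$, a random pair $(Q,z)$ with

$$
z\equiv Q\omega,\qquad\mathbb EQ\le N,\qquad\max_j|z_j|\le N^{-1/r},\qquad\mathbb Ez=0.\tag{8}
$$

(b) Put $\eta=\phi^{1/(r+1)}$ and $N=\eta/\phi$, so that $N^{-1/r}=\eta$. By (8), some integer $1\le q\le N$ has $\operatorname{dist}(q\omega)\le\eta$. By (7), an interval of length $q$ multiplies $V$ by at most $1+C_1\eta$.

Repeat the pattern consisting of $M=\lfloor1/(2C_1\eta)\rfloor$ intervals of length $q$ followed by one of length $\Lambda$. Within one repetition $\mathbb EV$ grows by a factor of at most $e^{1/2}$. Over the whole repetition it is multiplied by at most $e^{1/2}/2<1$. The schedule is therefore safe. Since $1/\phi\le\tau$, its mean interval is

$$
\frac{Mq+\Lambda}{M+1}\le\frac\eta\phi+2C_1\eta\Lambda\le C\tau\eta.
$$

(c) Put $\eta=\phi^{2/(r+2)}=\phi^{2/d}$ and $N=\eta/\phi$, so that $N^{-2/r}=\eta$. Take expectations in (7) using (8). The linear term vanishes for every $\rho$, which leaves

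$$
\mathbb EV(e^{Q\mathcal L}\rho)\le(1+C\eta)V(\rho).
$$

Let $Q'=\min(Q,\Lambda)$. Markov's inequality gives $\mathbb P(Q>\Lambda)\le N/\tau\le\eta$. Hence $\mathbb EV(e^{Q'\mathcal L}\rho)\le(1+C_2\eta)V(\rho)$ for a constant $C_2\ge1$.

Put $\beta=\min(1,4C_2\eta)$. Let $T=\Lambda$ with probability $\beta$, and $T=Q'$ otherwise. If $\beta<1$, one interval multiplies $V$ in expectation by at most

$$
(1-\beta)(1+\beta/4)+\beta/2\le1-\beta/4.
$$

If $\beta=1$, the factor is at most $1/2$. Since $\beta\ge\eta$, both cases give (6), which implies safety. Moreover $\mathbb ET\le N+\beta\Lambda\le C\tau\eta$.

The bound on $T^*$ follows from Theorem 1(b) and the law of large numbers. ∎

### C. Main Result 3. Matching Lower Bounds

One example makes all three bounds sharp. It describes a human who moves uniformly among the non-target options and leaves them for the target at rate $1/\tau$.

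**Theorem 3.** Suppose $\sigma_1,\dots,\sigma_{d-1}$ are not all equal. For all $0<\phi\le1/2$ and $\tau\ge1/\phi$ there is $\mathcal L\in\mathfrak L(\phi,\tau)$, with real symmetric $H$, such that:

(a) $T^*\ge c\tau\phi^{2/d}$.

(b) An admissible rule that knows the next interval prevents convergence along every sequence with $\underline T<c\tau\phi^{1/(d-1)}$. This applies to all predictable schedules.

(c) If $\tau\phi\ge C$, a fixed admissible feedback prevents convergence along every sequence with $\limsup_nT_n<c\tau$. In particular, a safe interval that is drawn once is at least $c\tau$ almost surely.

Parts (b) and (c) hold for every non-target initial state.

*Proof.* We use the classical existence of badly approximable vectors [18, Ch. V]. For every $r\ge1$ there are $\omega\in[0,1)^r$ and $c_r>0$ such that

$$
\operatorname{dist}(t\omega)\ge c_rt^{-1/r}\qquad\text{for all }t\in\mathbb N.\tag{9}
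$$

*Construction.* Choose a real unit vector $h_0$ that is not an eigenvector of $W$. The component of $Wh_0$ orthogonal to $h_0$ is nonzero. We can therefore complete $h_0$ to a real orthonormal basis with $\langle h_0|W|h_j\rangle\ne0$ for $1\le j\le r$. Set

$$
H=-\frac{2\pi}{1-\phi}\sum_{j=1}^r\omega_j|h_j\rangle\langle h_j|,\qquad
\gamma_{jk}=\frac1{d-1},\qquad\gamma_{dk}=\frac1{\phi\tau}\qquad(j,k<d).
$$

All other rates are zero, so the column sums are at most $2$. With $a_t=e^{-\phi t}$, the solution of (1) is

$$
\Phi^tX=e^{-t/\tau}\Big(a_tU^tXU^{-t}+(1-a_t)\frac{\operatorname{Tr}X}{d-1}I\Big).
$$

Hence $\mathcal L\in\mathfrak L(\phi,\tau)$.

Let $Z\ne0$ be the traceless part of $W$. Put

$$
w=\|Z\|_2,\qquad Z_t=U^{-t}ZU^t,\qquad\delta_t=\|Z_t-Z\|_2,\qquad\Delta_t=a_tZ_t-Z.
$$

For $X\in\Sigma$, the formula for $\Phi^t$ gives

$$
\ell_t(X)=\log\big(1+\operatorname{Tr}(\Delta_tX)\big)-t/\tau.\tag{10}
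$$

The entry $\langle h_0|Z_t-Z|h_j\rangle$ equals $(e^{2\pi it\omega_j}-1)\langle h_0|W|h_j\rangle$. Therefore

$$
\delta_t\ge4\operatorname{dist}(t\omega)\min_{1\le j\le r}|\langle h_0|W|h_j\rangle|.\tag{11}
$$

For $k\in\{1,2\}$ we also have

$$
(1-a_t)+a_t\operatorname{dist}(t\omega)^k\ge c\,\phi^{k/(r+k)}\qquad\text{for all }t\in\mathbb N.\tag{12}
$$

Indeed, if $t\ge\phi^{-r/(r+k)}$, use $1-a_t\ge\frac12\min(1,\phi t)$. Otherwise $a_t\ge1/e$, and (9) bounds the second term.

(a) Let $X_\circ=(wI-Z)/\nu$, where $\nu=\operatorname{Tr}(W(wI-Z))>0$. This matrix lies in $\Sigma$. Since $\operatorname{Tr}\Delta_t=0$ and $\operatorname{Tr}(ZZ_t)=w^2-\delta_t^2/2$,

$$
\operatorname{Tr}(\Delta_tX_\circ)=\frac{(1-a_t)w^2+a_t\delta_t^2/2}{\nu}.\tag{13}
$$

By (11) and (12) with $k=2$, this is at least $c\phi^{2/d}$. So (10) gives

$$
\ell_t(X_\circ)\ge c\phi^{2/d}-t/\tau\qquad\text{for all }t\in\mathbb N.\tag{14}
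$$

Every $T$ that is feasible in (5) therefore has $\mathbb ET\ge c\tau\phi^{2/d}$.

(b) We have $\|\Delta_t\|_2^2=(1-a_t)^2w^2+a_t\delta_t^2$. By (11) and (12) with $k=1$, it follows that $\|\Delta_t\|_2\ge c\phi^{1/(d-1)}$. Since $\Delta_t$ is Hermitian and traceless, its largest eigenvalue is at least $\|\Delta_t\|_2/(2d)$.

Let $X^{(t)}\in\Sigma$ be a multiple of the projector onto a corresponding eigenvector. By (10),

$$
\ell_t(X^{(t)})\ge c\phi^{1/(d-1)}-t/\tau.
$$

Now apply Lemma 1 with $X_n=X^{(T_{n+1})}$.

(c) By (10) and (13), $\ell_t(X_\circ)\ge c_1\min(1,\phi t)-t/\tau$ for a constant $c_1>0$. If $\tau\phi\ge2/c_1$ and $1\le t\le c_1\tau/2$, this is at least $c_1\phi/2$. Apply Lemma 1 with $X_n=X_\circ$. ∎

*Remark.* The example also limits the finite-step inequality of [1] itself, without reference to interactions. Suppose $\mathbb EV(e^{T\mathcal L}\rho)\le V(\rho)$ for all $\rho$. Take the block $sX_\circ$ and let $s\to0$ in (4). This gives $\mathbb Ee^{\ell_T(X_\circ)}\le1$, so (14) and Jensen's inequality force $\mathbb ET\ge c\tau\phi^{2/d}$. For a constant horizon, as in [4], the estimate in (c) forces $T\ge c\tau$ when $\tau\phi\ge C$.

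The Appendix shows that the order in (a) is also typical when $\tau\phi$ is bounded.

### D. Example. Bounded Random Intervals versus a Constant Interval

For a particular system the gain can exceed that in the table. Take $d=3$, $\epsilon=0$ and $W=\operatorname{diag}(5,3)$. Let

$$
H=\tfrac\pi4\big(|b_1\rangle\langle b_2|+|b_2\rangle\langle b_1|\big),\qquad\gamma_{31}=\gamma_{32}=\pi/8,
$$

with all other rates zero. Put $s=\pi\phi/8$.

Write $X$ in Bloch coordinates $(p,x,y,z)$ and set $\zeta=z-iy$. Then $V=4p+\operatorname{Re}\zeta$, and $\zeta$ ranges over the disc $|\zeta|\le p$. One step multiplies $p$ by $e^{-s}$ and $\zeta$ by $\lambda=ie^{-(1+4i)s}$. So the largest expected change of $V$ over an interval $T$, per unit of $p$, is

$$
|\mathbb E\lambda^T-1|-4\big(1-\mathbb Ee^{-sT}\big).\tag{15}
$$

For a constant interval $t$, expression (15) equals $(\sqrt{17}-4)st+O(s^2t^2)$ if $4$ divides $t$. It is at least $\sqrt2-O(st)$ otherwise. By Lemma 1, no constant interval below $c/\phi$ is safe.

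Now let $T=1$ with probability $4s$, and $T=4$ otherwise. Then $\mathbb E\lambda^T-1=-4s(2+3i)+O(s^2)$, so (15) equals $4(\sqrt{13}-4)s+O(s^2)$. This is negative for small $\phi$. Thus i.i.d. intervals of at most four steps are safe, while the shortest safe constant interval tends to infinity as $\phi\to0$.

## IV. Unbiased Recurrence and Random Dwell Times

This section proves (8). It then applies the same design to linear systems with no quantum structure.

**Theorem 4.** For every $r\ge1$, $\omega\in\mathbb R^r$ and real $N\ge1$, there is a random pair $(Q,z)\in\mathbb N\times\mathbb R^r$ such that

$$
z\equiv Q\omega\pmod{\mathbb Z^r},\qquad\mathbb EQ\le N,\qquad\max_j|z_j|\le N^{-1/r},\qquad\mathbb Ez=0.
$$

*Remark.* The theorem gives $|\mathbb Ee^{2\pi iQ\omega_j}-1|\le2\pi^2N^{-2/r}$, the square of the order in Dirichlet's theorem. It matters that only the mean of $Q$ is bounded. For $r=1$ and $\omega=1/(4N)$, every random $Q\le N$ has $\mathbb E\sin(2\pi Q\omega)\ge1/N$.

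*Proof.* We use Kac's argument [12]. Regard $J=[0,N^{-1/r})^r$ as a subset of the torus $\mathbb R^r/\mathbb Z^r$. Its measure is $1/N$. Draw $x$ uniformly from $J$, and let $Q$ be the first positive integer with $x+Q\omega\in J$ modulo $\mathbb Z^r$. Poincaré recurrence makes $Q$ finite almost surely. Let $x'\in J$ be the return point, and put $z=x'-x\in\mathbb R^r$. The first and third properties are immediate.

Let $J_t=\{x\in J:Q=t\}$. The sets $J_t+k\omega$, for $t\in\mathbb N$ and $1\le k\le t$, are pairwise disjoint. To see this, suppose $x+k\omega=y+k'\omega$ with $x\in J_t$, $y\in J$ and $1\le k'\le k\le t$. Then $x+(k-k')\omega\in J$ and $k-k'<t$. This forces $k=k'$ and $x=y$.

Hence $\sum_tt\,\mathrm{Leb}(J_t)\le1$, which says that $\mathbb EQ\le N$. The sets $J_t+t\omega$ are disjoint subsets of $J$ whose measures sum to $\mathrm{Leb}(J)$. So $x'$ is also uniform on $J$, and $\mathbb Ez=0$. ∎

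For the rest of this section let $m\ge3$ and $r=\lfloor m/2\rfloor$. Constants now depend only on $m$ and $K$. For $0<\phi\le1/2$ and $\tau\ge1/\phi$, let $\mathcal M$ be the set of real $m\times m$ matrices with

$$
\|A^t\|\le Ke^{-t/\tau}\quad(t\in\mathbb N),\qquad|\det A|\ge e^{-K\phi}.
$$

At each time $S_n$, starting from $S_0=0$, a mode $A\in\mathcal M$ is chosen using the past and the current state. The system then follows $x_{k+1}=Ax_k$ for $T_{n+1}$ steps. The classical estimate $|x_{S_n}|\le K^ne^{-S_n/\tau}|x_0|$ gives convergence when $\underline T>\tau\log K$.

**Theorem 5.** (a) Each $A\in\mathcal M$ has a bounded random dwell time $T_A$ with

$$
\mathbb ET_A\le C\tau\phi^{2/(r+2)},\qquad\mathbb E|A^{T_A}x|^2\le\big(1-\tfrac14\phi^{2/(r+2)}\big)|x|^2\quad\text{for all }x.
$$

If each mode, once chosen, is held for a fresh copy of its dwell time, then $x_k\to0$ almost surely under every switching rule.

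(b) Suppose $K$ exceeds a constant depending on $m$. Then one state-feedback switching rule in $\mathcal M$ makes every nonzero trajectory unbounded, along every sequence of dwell times with $\underline T<c\tau\phi^{2/(r+2)}$.

*Proof.* (a) The Kreiss matrix theorem [19, Sec. 4.9] states that, if $\sup_t\|A^t\|\le K$, there is a Hermitian $P$ with $C^{-1}I\preceq P\preceq CI$ and $A^\dagger PA\preceq P$. Here $C$ depends only on $m$ and $K$. Since $A$ is real, we may replace $P$ by its real part.

The matrix $B=P^{1/2}AP^{-1/2}$ is a contraction with $|\det B|\ge e^{-K\phi}$. All its singular values therefore lie in $[e^{-K\phi},1]$. Its orthogonal polar factor $O$ satisfies $\|B-O\|\le K\phi$, and hence $\|B^{2t}-O^{2t}\|\le2K\phi t$.

Since $\det O^2=1$, we can write $O^2=\Gamma(\omega)$, where $\Gamma(z)$ rotates $r$ fixed orthogonal planes by the angles $2\pi z_j$. Put

$$
F(z)=|P^{-1/2}\Gamma(z)P^{1/2}x|^2.
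$$

Then $F(0)=|x|^2$, the first two derivatives of $F$ are bounded by $C|x|^2$, and $|A^{2t}x|^2\le F(t\omega)+C\phi t|x|^2$.

Take $\eta=\phi^{2/(r+2)}$ and $N=\eta/\phi$ in Theorem 4. Taylor's formula gives $\mathbb E|A^{2Q}x|^2\le(1+C\eta)|x|^2$. Choose an integer $\Lambda\in[\tau,C\tau]$ with $\|A^\Lambda\|^2\le1/2$. Since $\mathbb P(2Q>\Lambda)\le2\eta$, the interval $Q'=\min(2Q,\Lambda)$ has expected growth factor at most $1+C_3\eta$, for some $C_3\ge1$.

Let $T_A=\Lambda$ with probability $\min(1,4C_3\eta)$, and $T_A=Q'$ otherwise. The final computation in the proof of Theorem 2(c) gives both stated bounds. Hence $\sum_n\mathbb E|x_{S_n}|^2<\infty$. Between switches $|x_k|\le K|x_{S_n}|$, so $x_k\to0$ almost surely.

(b) Take $\omega$ satisfying (9), and put $\lambda_j=e^{-\phi+2\pi i\omega_j}$. We define a map $A$ and an inner-product norm $|\cdot|_*$ on a real space of dimension $m$.

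If $m=2r+1$, use coordinates $(\xi,\zeta)\in\mathbb R\times\mathbb C^r$ and set

$$
A(\xi,\zeta)=e^{-1/\tau}\big(\xi,(\lambda_j\zeta_j)_j\big),\qquad|(\xi,\zeta)|_*^2=\xi^2+\sum_j|\zeta_j-2\xi|^2.
$$

If $m=2r$, use coordinates $(\xi,\zeta)\in\mathbb C\times\mathbb C^{r-1}$ and set

$$
A(\xi,\zeta)=e^{-1/\tau+i\pi\omega_r}\big(\xi,(\lambda_j\zeta_j)_j\big),\qquad|(\xi,\zeta)|_*^2=|\xi|^2+(\operatorname{Im}\xi)^2+\sum_j|\zeta_j-2\xi|^2.
$$

Let $x_*$ have all coordinates equal to one. Then

$$
e^{2t/\tau}|A^tx_*|_*^2-|x_*|_*^2=\sum_j\big(|2-\lambda_j^t|^2-1\big)+\mathbf 1_{\{m\text{ even}\}}\sin^2(\pi t\omega_r).
$$

The sum is nonempty because $m\ge3$. Each term is at least

$$
2(1-\operatorname{Re}\lambda_j^t)=2(1-a_t)+4a_t\sin^2(\pi t\omega_j).
$$

So (12) with $k=2$ gives

$$
\log\frac{|A^tx_*|_*}{|x_*|_*}\ge c\phi^{2/(r+2)}-\frac t\tau\qquad\text{for all }t\in\mathbb N.
$$

Pass to orthonormal coordinates for $|\cdot|_*$. This norm is equivalent to the original Euclidean norm with constants depending only on $m$, and $|\det A|\ge e^{-2m\phi}$. Thus $A\in\mathcal M$ for large $K$.

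At each switch, choose an orthogonal $O$ such that the current state is a positive multiple of $Ox_*$. Use the mode $OAO^{\mathsf T}\in\mathcal M$. Then

$$
\log|x_{S_n}|\ge\log|x_0|+cn\phi^{2/(r+2)}-S_n/\tau.
$$

The right side is unbounded above when $\underline T<c\tau\phi^{2/(r+2)}$. ∎

To summarize, designed random dwell times shorten the classical bound by a factor of order $\phi^{2/(r+2)}$. For large $K$, no timing rule achieves a better order on $\mathcal M$.

## V. Conclusion and Extensions

For an attracting target, we determined how far random timing can extend the Lyapunov guarantee of [1]. In the worst case, varying the interval shortens the safe mean interval by a factor of order $\phi^{1/(d-1)}$. Keeping the next interval unpredictable improves the factor to $\phi^{2/d}$. Memory and knowledge of the state give no further gain, for any Lindbladian in the model.

The schedules of Theorem 2 use the frequencies $\omega$. An estimate with error $O(\phi)$ suffices, because it adds only $O(\phi t)V(\rho)$ to (7). We have not determined the threshold when the frequencies must be learned, or when interactions are restricted to a given finite set of messages. The dependence of the constants on $d$ is also left open.

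## Appendix. Additional Proofs

### The lower bound for typical frequencies

**Proposition 1.** Fix $\mu>0$. For every $\theta>0$ and $0<\phi\le1/2$ there is a set $E\subset[0,1)^r$ of measure at most $2^r\theta^{d/2}$, where $r=d-2$, with the following property. Suppose $\mathcal L\in\mathfrak L(\phi,\tau)$ has frequency vector outside $E$, and $|\langle h_0|W|h_j\rangle|\ge\mu$ for $1\le j\le r$. Then

$$
T^*\ge c\,\theta\,\phi^{2/d-1},
$$

where $c$ may also depend on $\mu$.

*Proof.* Let $g=\min_{t\in\mathbb N}(\phi t+\operatorname{dist}(t\omega)^2)$, so that $g\le1$. Define $Z$, $\delta_t$, $\nu$ and $X_\circ$ as in the proof of Theorem 3. Inequality (11) remains valid. By (2),

$$
e^{\ell_t(X_\circ)}\ge1+\frac{\delta_t^2}{2\nu}-C\phi t\ge1+\alpha-C_4\phi t,\qquad\text{where }\alpha=cg\le1.
$$

If $C_4\phi t\le1/2$, the right side is at least $(1+\alpha)(1-C_4\phi t)$. This gives $\ell_t(X_\circ)\ge\alpha/2-2C_4\phi t$. If $C_4\phi t>1/2$, the trace bound in (2) gives $\ell_t(X_\circ)\ge-C-K\phi t$.

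In both cases $\ell_t(X_\circ)\ge\alpha/2-C\phi t$ for a suitable $C$. By (5), $T^*\ge cg/\phi$.

Let $E=\{\omega:g<\theta\phi^{2/d}\}$. If $\omega\in E$, some integer $1\le t<\theta\phi^{-r/d}$ has $\operatorname{dist}(t\omega)<\theta^{1/2}\phi^{1/d}$. For each $t$, the set of such $\omega$ has measure at most $(2\theta^{1/2}\phi^{1/d})^r$. Summing over $t$ bounds the measure of $E$ by $2^r\theta^{d/2}$. ∎
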